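# Inverting shallow shadows: Polylogarithmic bond dimension for the inverse measurement channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows taken with shallow brickwork circuits are evaluated by inverting a measurement channel. For observables given as matrix product operators this has been done variationally, with no guarantee that a compact inverse exists. We prove that it exists and construct it. On $n$ qubits at depth $\Theta(\log n)$, a matrix product state of bond dimension $\mathrm{polylog}(n)$ reproduces every eigenvalue of the inverse channel to inverse-polynomial relative error. It can be computed deterministically with $n\,\mathrm{polylog}(n)$ arithmetic operations. At arbitrary depth $d$ and error $\epsilon$, bond dimension $\mathrm{poly}(d)\,e^{O(\sqrt{\log(n/\epsilon)})}$ suffices. We also show that polylogarithmic growth is necessary and that, beyond a constant depth, the exact inverse needs bond dimension $2^{\Omega(n/d)}$. Exactly unbiased estimation is nevertheless possible in expected polynomial time at logarithmic depth. For general two-dimensional architectures of logarithmic depth, even one eigenvalue cannot be approximated efficiently unless $\mathrm{NP}=\mathrm{RP}$.

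## I. Introduction

Randomized measurements turn copies of an unknown quantum state into a classical record from which many expectation values can be predicted [1]. Single-qubit randomization suits local observables. Global Clifford randomization suits fidelities, but needs deep circuits. Shallow shadows [2, 3] use brickwork circuits of small depth $d$ to serve both purposes.

Every such scheme must invert its measurement channel and control the variance of the resulting estimator. This work concerns the inversion. The channel is diagonal in the Pauli basis, and its eigenvalues form a matrix product state (MPS) of bond dimension $2^{d-1}$ [2]. For an observable with few Pauli terms, one can divide by the eigenvalues one at a time. For a fidelity with an MPS, or any other matrix product operator (MPO), exponentially many reciprocals are needed at once, again as an MPS.

Entrywise reciprocals do not in general preserve low bond dimension. Refs. [2, 3] therefore search for an approximate inverse numerically. Bertoni, Haferkamp, Hinsche, Ioannou, Eisert and Pashayan [2] ask, as the first of their open problems, whether a compact inverse exists and how large it must be.

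Here, we answer both questions. We construct the inverse at every depth and accuracy. At logarithmic depth its bond dimension is polynomial in $d$, exponentially smaller than the usual representation of the channel itself, and this is optimal up to the degree of the polynomial. Along the way we obtain a closed formula for all eigenvalues of every nearest-neighbour architecture on a ring. We then show that the problem becomes computationally hard beyond one dimension.

The closest earlier results concern circuits with two layers. Arienzo et al. [4] solved the brickwork channel at $d=2$. Cho, Oh and Kim [5] gave an exact inverse of bond dimension $n/k$, together with a worst-case variance bound, for two layers of $k$-qubit Clifford blocks. Their inverse uses a reset property of two-layer circuits. For deeper brickwork an exponential cost of exact inversion was anticipated [6], and Theorem 4 proves it. Another approach substitutes the inverse of the global Clifford channel [7, 8]. This has small bias for observables of small trace norm, but at logarithmic depth it misses the eigenvalues of local Pauli operators by an exponential factor.

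Our proofs build on several known ideas. Eigenvalues were related to average purities in Refs. [9, 10]. Purities obey a domain-wall rule [11], whose solvable structure in one dimension has been used to study convergence to designs [12, 13]. Lemma 1 adapts the Pfaffian argument for annihilating random walks [14]. We also use Pfaffians with monomers [15], Taylor expansion in zero-free regions [16], contraction of complex cones [17], and Gaussian integration over bosons and fermions [18].

## II. Notation and overview

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\|\cdot\|_1$ for the sum of the absolute values of the entries of a vector or matrix.

For an array $A_{\mu\nu}$ given for $\mu<\nu$, we write $\mathrm{Pf}A$ for the Pfaffian of its antisymmetric extension. Place the indices on a circle and regard $A_{\mu\nu}$ as the weight of a chord. We use three elementary facts.

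- **(P1)** $\mathrm{Pf}A$ is the weighted sum over perfect matchings, with a factor $-1$ for each crossing. It therefore depends only on the cyclic order.
- **(P2)** Two neighbouring indices can be deleted if their mutual entry is $1$ and they have equal entries with every other index. This follows by subtracting one row and column from the other. In particular, the all-ones array has Pfaffian $1$.
- **(P3)** If $A_{\mu\nu}=\alpha_\mu\alpha_\nu+D_{\mu\nu}$, then $\mathrm{Pf}A$ is a signed sum over partial matchings. Chords have weights $D_{\mu\nu}$, and uncovered indices, called *monomers*, have weights $\alpha_\mu$. To describe the sign, order all chords and choose one of the two arcs of each. There is a factor $-1$ whenever a chord's arc passes over a monomer or over an end of an earlier chord. This follows from (P1) and (P2).

Section III recalls the protocol and Section IV outlines the method. Sections V to VIII state the results. The longer proofs are in the appendices.

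## III. The shallow shadows protocol

Consider $n=2N\ge4$ qubits on a ring. The circuit $U$ consists of random single-qubit Clifford gates followed by $d\ge1$ brickwork layers of independent, uniformly random two-qubit Clifford gates. One applies $U$ to a state $\rho$, measures an outcome $b$, and stores the snapshot $\sigma=U^\dagger|b\rangle\langle b|U$. The measurement channel $\mathcal M_d(\rho)=\mathbb E[\sigma]$ satisfies [2]

$$\mathcal M_d(P)=t_P\,P,\qquad t_P=\mathbb E\,\langle0|UPU^\dagger|0\rangle^2$$

for every Pauli string $P$. Thus $t_P$ is the probability that $UPU^\dagger$ is diagonal. The estimator of $\mathrm{tr}(O\rho)$ is $\mathrm{tr}(O\mathcal M_d^{-1}(\sigma))$.

We call the qubit pairs of the first layer *bricks* and number them $0,\dots,N-1$. The eigenvalue $t_P=t(x)$ depends only on the set $x$ of bricks on which $P$ is nontrivial. We identify $x$ with a bit string. An *$\epsilon$-inverse* is an MPS

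$$v(x)=\mathrm{tr}\big(V^0_{x_0}\cdots V^{N-1}_{x_{N-1}}\big)\quad\text{with}\quad |t(x)v(x)-1|\le\epsilon\ \text{ for all }x .$$

Using $v$ in place of $1/t$ causes a bias of at most $\epsilon\|O\|_F$ [2].

## IV. Overview of the method

> **Constructing the inverse**
>
> 1. Write $t(x)$ as a Pfaffian with two indices for each gap between consecutive elements of $x$.
> 2. Divide the ring into windows of $d$ bricks. Deform the couplings between gaps using complex variables attached to the windows, so that the Pfaffian factorizes at the origin.
> 3. Prove that it has no zeros in a polydisc that is independent of $x$ and $n$.
> 4. Truncate the Taylor series of its reciprocal, separately in each variable.
> 5. Read off an MPS whose bond index records occupation numbers of $O(d)$ bosonic and fermionic modes.

## V. Representations of the measurement channel

The average purities of single intervals determine the entire channel. This holds for any sequence of independent random Clifford gates on neighbouring qubits of the ring, following the single-qubit layer.

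Divide the ring into cells of dimension $q$. These are qubits ($q=2$) or, for brickwork, bricks ($q=4$). Cell $j$ lies between bonds $j$ and $j+1$. Let $w(y,y')$ be the average purity of $U^\dagger|0\rangle$ on the interval between bonds $y$ and $y'$, with $w(y,y)=1$.

**Lemma 1.** *Let $x=\{j_1<\dots<j_k\}$ be a set of cells and let $(y_1,\dots,y_{2k})=(j_1,j_1+1,\dots,j_k,j_k+1)$. For $\mu<\nu$ put $K_{\mu\nu}=w(y_\mu,y_\nu)$, and subtract $1/q$ from each entry $K_{2i-1,2i}$. Then*

$$t(x)=\Big(\frac{q}{q^2-1}\Big)^{k}\,\mathrm{Pf}K .$$

The proof is in Appendix A. It also shows that each gate changes only $O(n)$ values of $w$.

**Corollary 2.** *At any depth $d$, each eigenvalue can be computed exactly with $O(n^2d+n^3)$ arithmetic operations.*

For brickwork we measure distances in bricks and write $w(y,y+r)=W(r)$. Put $\eta_0=(16/25)^{d-1}$. Appendix A gives

$$W(r)=\eta_0\qquad(d-1\le r\le N-d+1) \tag{1}$$

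and, for all $0\le r\le N$,

$$W(r)=W_\infty(r)+\eta_0R(r),\qquad W_\infty(r)=\frac{4^{-r}+4^{r-N}}{1+4^{-N}},\qquad R(r)=\mathbb E\,R_0(r+\xi). \tag{2}$$

Here $R_0$ is the extension of $1-W_\infty$ satisfying $R_0(-r)=R_0(r+N)=-R_0(r)$. The variable $\xi$ is a sum of $d-1$ independent steps, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. We write $\bar R$ for the infinite-line version of $R$, defined from $\bar R_0(r)=\mathrm{sgn}(r)(1-4^{-|r|})$.

## VI. Matrix product inversion

We can now state the main result.

**Theorem 3.** *Let $n\ge4$ be even, $d\ge1$ and $0<\epsilon\le\frac12$. Put*

$$L=\ln(n/\epsilon),\qquad \chi_*=\binom{d+\lceil L/d\rceil}{d}.$$

*There is an $\epsilon$-inverse with rational entries and bond dimension at most $\chi_*^{\,C}$. It can be computed deterministically with $O(n\chi_*^{\,C})$ arithmetic operations.*

The proof is in Appendices B and C. Since $\binom{a+b}{a}\le e^{2\sqrt{ab}}$, we have $\chi_*\le\max\{d+1,e^{2\sqrt{2L}}\}$. The main cases are as follows.

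| Depth | Relative error | Bond dimension |
|---|---|---|
| constant | $\epsilon$ | $\mathrm{polylog}(n/\epsilon)$ |
| $\Theta(\log n)$ | $1/\mathrm{poly}(n)$ | $\mathrm{polylog}(n)$ |
| $\mathrm{poly}(n)$ | $n^{-O(\log n)}$ | $\mathrm{poly}(n)$ |
| any $d$ | $\epsilon$ | $\mathrm{poly}(d)\,e^{O(\sqrt L)}$ |

The binomial coefficient counts occupation patterns. Only $O(d)$ modes cross a cut, and for all but a bounded number of them an excitation costs a factor $e^{-cd}$. Keeping $O(1+L/d)$ such excitations is therefore enough. The remaining modes couple neighbouring long gaps of $x$. Their coupling does not become small with depth, and we control them by a contraction argument.

The growth of the bond dimension cannot be avoided.

**Theorem 4.** *For $C\le d\le cn$ and $0\le\epsilon\le\frac12$, the bond dimension $\chi$ of every $\epsilon$-inverse satisfies*

$$\chi^2\ \ge\ c\,\max\Big\{d,\ \min\big\{d^{-1}\ln(1/\epsilon),\ 2^{cn/d}\big\}\Big\}.$$

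The proof is in Appendix D. At inverse-polynomial error, the optimal bond dimension is thus $(\log n)^{\Theta(1)}$, both at logarithmic depth and at every sufficiently large constant depth. The exact inverse, $\epsilon=0$, needs $2^{\Omega(n/d)}$.

## VII. Performance guarantees

Although the exact inverse is large, it is an average of small ones. We use the randomized telescoping of Rhee and Glynn [19].

**Corollary 5.** *Let $d=O(\log n)$ and $1/\mathrm{poly}(n)\le\epsilon\le\frac12$, and let $O$ be an MPO of polynomial bond dimension. There is a single-snapshot estimator of $\mathrm{tr}(O\rho)$ with the following properties.*

1. *It is exactly unbiased for every $\rho$.*
2. *It is evaluated with an expected $\mathrm{poly}(n)$ arithmetic operations, including the inversion.*
3. *Its second moment, averaged over a $1$-design of inputs, is at most $(1+\epsilon)^2$ times that of the ideal estimator.*
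4. *If the ideal second moment is at most $B\|O\|_F^2$ for all states and all traceless $O$, the same holds for this estimator with $(1+\epsilon)^2B$.*

*Proof.* Let $v_l$ be the $\epsilon4^{-l}$-inverse from Theorem 3. Draw $l\ge1$ with probability $2^{-l}$ and use

$$\hat v=v_1+2^l(v_{l+1}-v_l).$$

Then $\mathbb E\,\hat v=1/t$, and $|t\hat v-1|\le\frac14\epsilon+\frac58\epsilon<\epsilon$ for every $l$. Given $l$, we obtain the ideal estimator of an observable whose Pauli coefficients differ from those of $O$ by relative error at most $\epsilon$. The squared Frobenius norm and the averaged second moment are both positively weighted sums of squared Pauli coefficients [2]. This proves properties 1, 3 and 4.

A snapshot has bond dimension $2^{O(d)}$, so level $l$ costs $\mathrm{poly}(n)\,e^{O(\sqrt l)}$. This is summable against $2^{-l}$. ∎

## VIII. Beyond one dimension

Now let the input consist of a Pauli string $P$ and an architecture, meaning the locations of the random two-qubit gates in each layer. Ref. [8] observed that known inversion methods do not scale in higher dimensions. For general architectures the obstruction is inherent.

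**Theorem 6.**

1. *For architectures of some fixed constant depth, approximating $t_P$ within a factor $2^{cn}$ is $\mathrm{NP}$-hard.*
2. *For nearest-neighbour architectures of depth $O(\log n)$ on the square lattice, no randomized polynomial-time algorithm approximates $t_P$ within a factor $2$, unless $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix E. Since $1/t_P$ is the squared shadow norm of $P$ [2], approximating that norm is hard as well.

## IX. Discussion

The variational step in shallow shadow estimation can be replaced by a deterministic construction with guaranteed accuracy and cost. At logarithmic depth the inverse has polylogarithmic bond dimension, whereas a snapshot may have polynomial bond dimension. Our bounds are asymptotic and the constants are large, so variational compression may still be preferable at present system sizes.

Several questions remain. Our upper and lower bounds do not match at intermediate depths such as $d\approx\sqrt{\log n}$. The Pfaffian formula uses noiseless gates drawn from a $2$-design, and gate noise or restricted gate sets need another argument. Finally, Theorem 6 uses irregular architectures and leaves the uniform two-dimensional brickwork open.

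## Appendix A: Proof of Lemma 1

Let $\mathsf P(B)$ be the average purity of $U^\dagger|0\rangle$ on a set $B$ of qubits. Build this state one gate at a time. A gate on a pair $e$ leaves $\mathsf P(B)$ unchanged unless exactly one qubit of $e$ lies in $B$. In that case the $2$-design property gives [11]

$$\mathsf P(B)\longmapsto\tfrac25\big[\mathsf P(B\setminus e)+\mathsf P(B\cup e)\big]. \tag{A1}$$

Let $Y$ be the set of bonds that separate $B$ from its complement. We claim that

$$\mathsf P(B)=\mathrm{Pf}\,[w(y,y')]_{y,y'\in Y}.$$

Initially both sides are $1$. A gate across a bond outside $Y$ changes neither side. For a gate across $y\in Y$, the two terms of (A1) move $y$ one step to the left or right. By induction they are the Pfaffians with $y$ replaced by $y\pm1$, where (P2) covers a collision with another element of $Y$. The Pfaffian is linear in the entries involving $y$. These entries become $\frac25[w(y-1,y')+w(y+1,y')]$, again by (A1). This proves the claim.

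For a set $B$ of cells, expanding in Pauli operators gives $q^{|B|}\mathsf P(B)=\sum_{x\subseteq B}(q^2-1)^{|x|}t(x)$. Möbius inversion yields

$$t(x)=\Big(\frac q{q^2-1}\Big)^{k}\sum_{B\subseteq x}(-1/q)^{k-|B|}\,\mathsf P(B). \tag{A2}$$

Now expand $\mathrm{Pf}K$ in the terms $-1/q$. Their chords join neighbours and cross nothing. By the claim and (P2), the result is the sum in (A2). ∎

For brickwork, the first layer does not affect unions of bricks, and each further layer moves both ends of an interval. Hence $W$ is obtained from the constant function $1$ by applying

$$W(r)\longmapsto\tfrac4{25}\big[W(r-1)+2W(r)+W(r+1)\big]\qquad(0<r<N)$$

$d-1$ times, with $W(0)=W(N)=1$. This gives (1). The function $W_\infty$ is stationary, and the method of images applied to $W-W_\infty$ gives (2).

## Appendix B: From zero-free Pfaffians to matrix product states

The first lemma is our criterion for the absence of zeros.

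**Lemma 7.** *Let $0<\kappa\le\frac14$, and let $T_l=T_l^0+\Delta_l$ be a cyclic sequence of complex matrices of compatible sizes. Suppose that $T_l^0$ is supported on its upper left $2\times2$ block, has entries of modulus at most $10$, and satisfies*

$$(1,u)\,T_l^0=\lambda_l(u)\,(1,f_l(u)),\qquad|\lambda_l(u)|\ge\kappa,\quad|f_l(u)|\le1\qquad(|u|\le1+\kappa).$$

*If $\|\Delta_l\|_1\le c\kappa^4$ for all $l$, then $\mathrm{tr}\prod_lT_l\ne0$.*

*Proof.* Put $\delta=\max_l\|\Delta_l\|_1$. On the convex set $|u|\le1+\kappa/2$, $\|u'\|_1\le1$, write

$$(1,u,u')\,T_l=\Lambda_l\cdot(1,F_l(u,u')).$$

Then $\Lambda_l=\lambda_l(u)+O(\delta)\neq0$ and $\|F_l-(f_l(u),0)\|_1=O(\delta/\kappa)$. Thus $F_l$ maps each such set into the next. By Brouwer's theorem there is an orbit $(u_l,u'_l)$ that closes after one cycle.

Replace the first basis vector at position $l$ by $(1,u_l,u'_l)$. Then $T_l$ becomes block triangular, with diagonal blocks $\Lambda_l$ and $\Lambda_lJ_l$, where $J_l$ is the Jacobian of $F_l$ on the orbit. Therefore

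$$\mathrm{tr}\prod_lT_l=\Big(\prod_l\Lambda_l\Big)\Big(1+\mathrm{tr}\prod_lJ_l\Big).$$

The quotient rule gives $\|J_l\|_1\le|f_l'(u_l)|+O(\delta/\kappa^2)$. With $\varrho=1+\kappa$, the Schwarz–Pick lemma gives

$$|f_l'(u)|\le\varrho\,\frac{1-|f_l(u)|^2}{\varrho^2-|u|^2}\le\frac1\varrho\,\frac{\varrho^2-|f_l(u)|^2}{\varrho^2-|u|^2}.$$

Put $H_l=\varrho^2-|u_l|^2\in[\kappa,2]$. Then

$$\frac{H_l}{H_{l+1}}\|J_l\|_1\le\frac1\varrho+O(\delta/\kappa^3)<1 .$$

The ratios cancel around the cycle, so $|\mathrm{tr}\prod_lJ_l|\le\prod_l\|J_l\|_1<1$. ∎

For a power series $G$, let $[G]$ be its value at $(1,\dots,1)$ after truncation to degree $m_i$ in the $i$th variable, for every $i$.

**Lemma 8.** *Let $F$ be a polynomial of degree at most $D_i$ in its $i$th variable. Suppose that it has no zeros in the closed polydisc with radii $2\varrho_i-1$, where $\varrho_i>1$. Then*

$$\big|F(1,\dots,1)\,[1/F]-1\big|\le\prod_i(1+e_i)-1,\qquad e_i=\Big(\frac{2\varrho_i}{\varrho_i-1}\Big)^{D_i}\frac{\varrho_i^{-m_i}}{\varrho_i-1}.$$

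*Proof.* In one variable,

$$[G]=G(1)-\frac1{2\pi i}\oint_{|z|=\varrho}\frac{G(z)\,dz}{z^{m+1}(z-1)},$$

and the last term has modulus at most $\varrho^{-m}(\varrho-1)^{-1}\max|G|$. Apply this in every variable and expand according to the set of variables that are integrated.

With the other variables fixed in the polydisc, every root $s$ in the $i$th variable has $|s|>2\varrho_i-1$. Hence $|s-1|/|s-z|\le2\varrho_i/(\varrho_i-1)$ for $|z|=\varrho_i$. Moving this variable from $1$ to the circle increases $|1/F|$ by at most the $D_i$th power of this bound. So the term of a set $S$ of integrated variables is at most $\prod_{i\in S}e_i/|F(1,\dots,1)|$. Sum over nonempty $S$. ∎

We next describe when a truncated reciprocal is an MPS. Divide the ring into *windows* of $O(d)$ bricks, such that any $d$ consecutive bricks meet $O(1)$ windows. Window $h$ carries variables $z_h,\zeta_h$. It also carries symbols called *ports*: $O(d)$ of a first kind and $O(1)$ of a second kind. Call a family of arrays $A_x(z,\zeta)$ *local* if it has the following properties.

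- **(L1)** The indices are split into consecutive groups of bounded even size. The groups are attached in order to the bricks $0,\dots,N-1$, at most two to a brick. The diagonal block of each group is invertible at $z=\zeta=0$.
- **(L2)** For $\mu<\nu$ in different groups,
$$A_{\mu\nu}=\alpha_\mu\alpha_\nu+\sum_{\text{ports }p}\ell_\mu(p)\,r_\nu(p).$$
Here $\ell_\mu(p)$ vanishes at $z=0$ for ports of the first kind, and at $z=\zeta=0$ for ports of the second kind.
- **(L3)** The data of a group, namely its diagonal block and its values of $\alpha,\ell,r$, are given rational polynomials. They involve only variables and ports of windows within cyclic distance $C_1d$ of its brick, for a constant $C_1$.
- **(L4)** The groups at a brick, with their data, depend only on the brick and on a label taking $\mathrm{poly}(d)$ values. The labels are determined by $x$. The indicator of correctly labelled strings is a given MPS of bond dimension $\mathrm{poly}(d)$.

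**Lemma 9.** *For a local family, truncate to degree $m$ in each $z_h$ and degree $m'$ in each $\zeta_h$. Then $x\mapsto[1/\mathrm{Pf}A_x]$ is an MPS of bond dimension at most*

$$\mathrm{poly}(d,m,m')\binom{Cd+Cm}{Cm}.$$

*Each tensor can be computed with a number of operations polynomial in this bound.*

*Proof.* Work with polynomials modulo all $z_h^{m+1}$ and $\zeta_h^{m'+1}$. Treat $\alpha$ as one more port, numbered $0$, with $\ell(0)=r(0)=\alpha$. For an antisymmetric matrix $M$ define

$$\Gamma(M)=\exp\big(\tfrac12\psi^TM\psi+X^TMY\big),$$

where the variables $\psi$ anticommute and the variables $X,Y$ commute. Let $A_s$ be the antisymmetric matrix of the first $s$ groups, and let $\ell_{\le s}$ consist of the corresponding rows of $\ell$. The state carried by the MPS will be

$$\Phi_s=\frac{\Gamma(M_s)}{\mathrm{Pf}A_s},\qquad M_s=\ell_{\le s}^TA_s^{-1}\ell_{\le s},\qquad\Phi_0=1 .$$

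The matrix $M_s$ is antisymmetric and indexed by ports. It vanishes at $z=\zeta=0$, because only column $0$ of $\ell$ survives there.

*The update is linear.* Let $G$ be the next group. On $G$ together with the ports, form

$$\widetilde M=\begin{pmatrix}A_{GG}&\ell_G\\-\ell_G^T&0\end{pmatrix}+\begin{pmatrix}r_G\\ I\end{pmatrix}M_s\begin{pmatrix}r_G\\ I\end{pmatrix}^{T}.$$

At the origin, $\widetilde M_{GG}$ equals the invertible matrix $B=A_{GG}(0)$. By induction all required inverses exist. Block elimination shows that $\mathrm{Pf}A_{s+1}=\mathrm{Pf}A_s\,\mathrm{Pf}\widetilde M_{GG}$, and that $M_{s+1}$ is the Schur complement of $\widetilde M_{GG}$ in $\widetilde M$.

Pad $B$ with zeros. The series $\Gamma(\widetilde M-B)$ is obtained from $\Gamma(M_s)$ by a linear substitution and multiplication by a known exponential. Let $\langle\cdot\rangle_B$ be the normalized Gaussian integral over the variables of $G$ with weight $\Gamma(B)$, defined formally by Wick's rule. The fermionic and bosonic Gaussian formulas give

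$$\big\langle\Gamma(\widetilde M-B)\big\rangle_B=\frac{\mathrm{Pf}\widetilde M_{GG}}{\mathrm{Pf}B}\cdot\frac{\det B}{\det\widetilde M_{GG}}\;\Gamma(M_{s+1})=\frac{\mathrm{Pf}B}{\mathrm{Pf}\widetilde M_{GG}}\;\Gamma(M_{s+1}).$$

Each coefficient is a finite sum, since the entries of $\widetilde M_{GG}-B$ are nilpotent. Hence $\Phi_{s+1}$ is the image of $\Phi_s$ under a linear map that depends only on the data of $G$.

*The state space is small.* At brick $j$, keep port $0$ and the ports of windows within distance $C_1d$ of brick $j$ or brick $0$. Every other port is either still unused or never used again, and we set its variables $\psi,X,Y$ to zero. Likewise keep $z_h,\zeta_h$ within distance $C_2d$ of these two bricks, and sum over the coefficients of the other window variables. Both operations commute with all later updates. Choose $C_2$ large enough that $\ell_\mu(p)$ involves only kept variables whenever $p\ne0$ is kept.

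There are $O(1)$ kept window variables. Each occurrence in $\Phi_s$ of a variable of a port $p\ne0$ comes with a factor $\ell_\mu(p)$. By (L2), the total degree is therefore $O(m)$ in the $O(d)$ kept ports of the first kind. It is $O(m+m')$ in the $O(1)$ kept ports of the second kind. Since $(M_s)_{00}=0$, each variable of port $0$ comes with a variable of another kept port. The degree in port $0$ is thus also $O(m+m')$.

The number of such monomials obeys the stated bound. Restricting the updates to their span changes no $\Phi_s$. The matrix entries are computed by multiplying truncated series in these variables and in the $O(1)$ variables of $G$, whose degrees are $O(m+m')$. This has polynomial cost.

After the last group, set all port variables to zero and sum the remaining coefficients. The result is $[1/\mathrm{Pf}A_x]$. Finally, multiply by the indicator in (L4) and sum over the labels. ∎

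## Appendix C: Proof of Theorem 3

Parts 1 to 4 treat $d\ge d_0$, for a sufficiently large constant $d_0$. Part 5 treats the remaining depths.

### 1. A basis adapted to the gaps

For $x=\emptyset$ we use the empty array. Otherwise let $x=\{j_1<\dots<j_k\}$ and put $j_{i+k}=j_i+N$.

Regard $\Omega=\frac4{25}K$ as an antisymmetric bilinear form on symbols $\phi_j^-,\phi_j^+$, placed at the left and right bonds of brick $j$. The form for $x$ is a restriction of the form for the full ring. Extend the symbols by $\phi^\pm_{j+N}=-\phi^\pm_j$. With this sign, moving the first vector of a list to the end and shifting it by $N$ preserves all chord weights. Define

$$a_i=\tfrac13(4\phi^-_{j_i}-\phi^+_{j_i}),\qquad b_i=\tfrac13(4\phi^+_{j_i}-\phi^-_{j_i}).$$

This change of basis has determinant $5/3$ per brick. By Lemma 1, $t(x)$ is the Pfaffian of $\Omega$ on the list $b_1,a_2,b_2,\dots,b_k,a_{k+1}$.

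Put $\eta=\frac4{25}\eta_0=\frac14(16/25)^d$, and note that $\sqrt\eta$ is rational. Following (2), split $\Omega=\Omega_\infty+\eta\mathcal R$. Here $\mathcal R$ takes the value $R(y'-y)$ on symbols at bonds $y,y'$.

In $W_\infty$, the term $4^{-r}$ is annihilated by an $a$ on the left or a $b$ on the right. The term $4^{r-N}$ is annihilated by a $b$ on the left or an $a$ on the right. Evaluating what remains gives

$$\Omega_\infty(a_i,a_l)=\Omega_\infty(b_i,b_l)=0,\qquad\Omega_\infty(b_i,a_l)=\frac{4^{-(j_l-j_i)}}{1+4^{-N}}\quad(i<l\le i+k). \tag{C1}$$

For $l=i+k$ we used $W_\infty(1)-\frac14=\frac{15}4\,4^{-N}/(1+4^{-N})$.

Gap $i$ has length $g_i=j_{i+1}-j_i$. Call it *long* if $g_i>d/4$ and *short* otherwise. Put $\tilde b_i=b_i$ for long gaps and $\tilde b_i=b_i-4^{-g_i}b_{i+1}$ for short gaps. For a short gap, (C1) gives

$$\Omega_\infty(\tilde b_i,a_l)=4^{-g_i}\delta_{l,i+1}\qquad(i<l\le i+k). \tag{C2}$$

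Let $A$ be the array of $\Omega$ on $\tilde b_1,a_2,\dots,\tilde b_k,a_{k+1}$. Then

$$\mathrm{Pf}A=\iota(x)\,t(x), \tag{C3}$$

where the determinant $\iota(x)$ of the last substitution is $1+4^{-N}$ if all gaps are short and $1$ otherwise. We set $\iota(\emptyset)=1$. The indices $\tilde b_i$ and $a_{i+1}$ belong to gap $i$ and have positions $j_i$ and $j_{i+1}$.

### 2. Separating the large couplings

Let $\alpha_\mu$ be $\sqrt\eta$ times the sum of the coefficients of the vector $\mu$. It equals $\sqrt\eta$, except that it is $\sqrt\eta(1-4^{-g_i})$ for the vector $\tilde b_i$ of a short gap. We introduce two kinds of chords.

- A *gap chord* joins the two indices of gap $i$. Its weight is $\tau_i=4^{-g_i}$ if $g_i\le d$, and $\tau_i=0$ otherwise.
- Let gap $i$ be long, let $i'\in(i,i+k]$ be the next long gap, and put $r=j_{i'}-j_{i+1}$. If $r\le d/4$, a *link* runs from $a_{i+1}$ to $b_{i'}$. Its weight is $-\eta\gamma$, where $\gamma=1-\theta_r$ and

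$$\theta_r=\tfrac19\big[16\bar R(r+1)-8\bar R(r)+\bar R(r-1)\big].$$

The same combination of $\bar R_0$ at an integer $s$ equals $1$ for $s>0$, equals $\frac54$ for $s=0$, and equals $-1+\frac{25}44^s$ for $s<0$. Since $\xi$ is symmetric,

$$\tfrac54\ \ge\ \theta_r\ \ge\ \Pr[|\xi|\le r]\ \ge\ \Pr[\xi=0]\ \ge\ \frac1{2\sqrt d}. \tag{C4}$$

Define the remainder $E$ by

$$A_{\mu\nu}=\alpha_\mu\alpha_\nu+(\text{gap chord})_{\mu\nu}+(\text{link})_{\mu\nu}+E_{\mu\nu}. \tag{C5}$$

For both indices $\mu$ of gap $i$, put $\omega_\mu=\tau_i+\alpha_{\tilde b_i}\alpha_{a_{i+1}}$. Then $\omega_\mu\ge\max\{4^{-g_i},\frac34\eta\}$.

**Lemma 10.** *$E_{\mu\nu}=0$ if the positions of $\mu,\nu$ have cyclic distance greater than $2d$. In all cases, $|E_{\mu\nu}|\le e^{-c_1d}\sqrt{\omega_\mu\omega_\nu}$ for an absolute constant $c_1>0$.*

*Proof.* The first statement follows from (1). For the second, we split $E$ into two parts and bound each relative to $\sqrt{\omega_\mu\omega_\nu}$.

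The first part is $\Omega_\infty$ minus the gap chords. By (C1) and (C2), only entries $(b_i,a_l)$ with gap $i$ long can be nonzero. If $l>i+1$, the entry is at most $4^{-g_i-g_{l-1}}$, so its relative size is at most $2^{-g_i}$. If $l=i+1$, the relative size is at most $4^{-N}$ for $g_i\le d$, and at most $4^{-g_i}/\eta\le(25/64)^d$ otherwise. These bounds suffice, since $N\ge g_i>d/4$.

The second part is $\eta\mathcal R_{\mu\nu}-\alpha_\mu\alpha_\nu$ minus the links. It is always $O(\eta)$. There are three cases.

- One of the indices belongs to a short gap. The relative size is then $O(\sqrt{\eta\,4^{d/4}})$, and $\eta\,4^{d/4}\le0.91^d$.
- Both belong to long gaps, and both arcs between them are longer than $d/4$. Hoeffding's inequality gives $\Pr[|\xi|>d/8]\le2e^{-d/64}$. By (2), $\mathcal R_{\mu\nu}=1+O(e^{-cd})$.
- Both belong to long gaps, and one arc has length $r\le d/4$. This arc contains no long gap, so the two indices form a link. Then $\mathcal R_{\mu\nu}=\frac19[16R(r+1)-8R(r)+R(r-1)]$. We have $N-r>d/4$, and $R_0(s)-\bar R_0(s)=O(4^{|s|-N})$ for $|s|\le N$. The same tail bound gives $\mathcal R_{\mu\nu}=\theta_r+O(e^{-cd})$. ∎

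### 3. A deformation without zeros

Divide the ring into windows of $d$ bricks, the last possibly shorter. Let $h(\mu)$ be the window containing the position of $\mu$ modulo $N$. Define $A_x(z,\zeta)$ by the following changes in (C5).

- Multiply $E_{\mu\nu}$ by $z_{h(\mu)}z_{h(\nu)}$.
- For each link, ending at an index $b$, multiply its weight by $\zeta_{h(b)}$. Also multiply $\alpha_b$ by $\beta=1-\frac\gamma2(1-\zeta_{h(b)})$.

We recover $A$ when all variables equal $1$. The polynomial $F_x=\mathrm{Pf}A_x(z,\zeta)$ has degree at most $2d$ in each $z_h$. It has degree at most $4$ in each $\zeta_h$, since at most four long gaps start in a window.

**Lemma 11.** *Put $\kappa=1/(16\sqrt d)$. Then $F_x\ne0$ whenever all $|z_h|\le2e^{c_1d/4}$ and all $|\zeta_h|\le1+2\kappa$.*

*Proof.* Divide each row and column $\mu$ by $\sqrt{\omega_\mu}$ and expand by (P3). Gap chords follow their gaps and links follow their short arcs. Each $E$-chord follows an arc of length at most $2d$. Its weight is at most $4e^{-c_1d/2}$ in modulus.

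Cut the cyclic sequence of gaps into pieces. Each long gap starts a piece. If a link leaves it, the piece extends up to the next long gap. Otherwise the piece is that gap alone. Cut the remaining stretches of short gaps into pieces of length in $(d/4,d]$. If $N\le d/4$, use a single piece.

The cuts divide the arc of an $E$-chord into at most ten segments. Share its weight equally among them by taking roots. Each piece contains $O(d^2)$ possible $E$-segments, each of weight at most $e^{-cd}$.

Let the state at a cut be the set of chords passing over it. The signs in (P3) can be evaluated within each piece. The normalized Pfaffian is therefore $\mathrm{tr}\prod_lT_l$, where $T_l$ sums over the choices of segments and monomers in piece $l$.

Let $T_l^0$ be the contribution without $E$-segments. For any fixed choice of $E$-segments, the other weights have absolute sum $O(1)$. Indeed, each short gap contributes at most $1$ by the normalization, and the piece has at most one long gap and two link segments. Hence

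$$\|T_l-T_l^0\|_1\le C\big((1+e^{-cd})^{Cd^2}-1\big)=e^{-\Omega(d)}.$$

In $T_l^0$, every short gap contributes exactly $1$. The only states at a cut are "link unused" and "link used". Let $\pi=\eta/\omega\in(0,1]$ belong to the long gap of the piece, and let $\gamma,\beta,\zeta$ belong to its incoming link. Assign the factor $-\zeta\gamma\sqrt\pi$ to the incoming link segment and $\sqrt\pi$ to the outgoing one. Then

$$T_l^0=\begin{pmatrix}1-\pi+\pi\beta&\pi\beta\\-\zeta\gamma\pi&-\zeta\gamma\pi\end{pmatrix}.$$

If there is no incoming link, take $\gamma=0$. If there is no long gap, take $\pi=0$. If there is no outgoing link, replace the second column by zero.

Change the first two coordinates from $(Y_0,Y_1)$ to $(Y_0,Y_0-2Y_1)$. In the notation of Lemma 7 we obtain

$$\lambda(u)=1-\pi+\pi s,\qquad f(u)=\frac{1-\pi-\pi s}{1-\pi+\pi s},\qquad s=1-\frac\gamma2+\frac{\zeta\gamma u}2,$$

except that $f=1$ if there is no outgoing link. For $|u|\le1+\kappa$ we have $|\zeta u|\le1+4\kappa$. By (C4),

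$$\mathrm{Re}\,s\ge\min\{1-\gamma,1\}-2\kappa\ge\kappa .$$

So $|\lambda|\ge\kappa$ and $|f|\le1$. For large $d$ we have $e^{-\Omega(d)}\le c\kappa^4$, and Lemma 7 applies. ∎

Apply Lemma 8 with $\varrho=e^{c_1d/4}$ for the variables $z_h$ and $\varrho=1+\kappa$ for the variables $\zeta_h$. There are at most $n$ variables, and every $e_i$ is at most $\epsilon/2n$ for suitable

$$m=O(1+L/d),\qquad m'=O\big(\sqrt d\,(L+\log d)\big). \tag{C6}$$

By (C3), the function $v(x)=\iota(x)[1/F_x]$ satisfies $|t(x)v(x)-1|\le\epsilon$.

### 4. Locality

We check (L1)–(L4). If $g_i\le d$, the two indices of gap $i$ form a group attached to brick $j_i$. If $g_i>d$, insert two dummy indices between them, with $\alpha=1$ and no chords. By (P2) this does not change $F_x$. Attach the group $(b_i,\text{dummy})$ to $j_i$ and the group $(\text{dummy},a_{i+1})$ to $j_{i+1}$ modulo $N$. Start the cyclic order at brick $0$. At the origin, the entry within each group is positive. This proves (L1).

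As ports of the first kind take the symbols $\phi_j^\pm$ with $0\le j\le N+d$, each assigned to the window of $j$ modulo $N$. Let $r_\nu(p)$ be $z_{h(\nu)}$ times the coefficient of $p$ in $\nu$. With the undeformed $\alpha_\mu$, put

$$\ell_\mu(p)=z_{h(\mu)}\big(\Omega(\mu,p)-\alpha_\mu\sqrt\eta\big)$$

if $p$ is within cyclic distance $2d$ of $\mu$, and $\ell_\mu(p)=0$ otherwise. Dummies have $\ell=r=0$. By (1), for $\mu<\nu$ in different groups these ports contribute $z_{h(\mu)}z_{h(\nu)}(E+\text{link})_{\mu\nu}$.

It remains to correct the links. Give each quarter of a window one port of the second kind. At most one link ends in that quarter. At both ends $a,b$ of this link, put $r=1$ and $\ell=-\eta\gamma\,(\zeta_{h(b)}-z_{h(a)}z_{h(b)})$. This proves (L2) and (L3).

The label of a brick records whether it lies in $x$, the adjacent gap lengths capped at $d+1$, and the lengths of the links at its groups. These are determined by a bounded number of counters with $O(d)$ values. The counters hold capped distances to the nearest elements of $x$ and to the nearest long gaps, and copy such values across gaps of length at most $d$. They obey nearest-neighbour recursions with a unique solution on the ring. This proves (L4). The same labels give an MPS of bond dimension $\mathrm{poly}(d)$ for $\iota(x)$.

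Now apply Lemma 9 with (C6). We have $\chi_*\ge d+\lceil L/d\rceil\ge\max\{2,d,\sqrt L\}$. The entropy bounds on binomial coefficients give $\binom{Ca+Cb}{Ca}\le\big((a+b+1)\binom{a+b}a\big)^C$. Hence both the bond dimension and the cost per brick are $\chi_*^{O(1)}$.

### 5. Bounded depth

Let $d<d_0$. We may assume that $N$ exceeds any fixed constant, since otherwise the exact inverse has bounded size. Use windows of between $2d$ and $4d$ bricks. Let each gate across the left boundary of window $h$ be present independently with probability $s_h$. The first layer is unaffected.

The resulting eigenvalue $t(x;s)$ is a polynomial of degree at most $d$ in each $s_h$. The proof of Lemma 1 still applies, because averaging (A1) with the identity is again linear in the entries involving one bond. Thus $t(x;s)=(4/15)^{|x|}\mathrm{Pf}K(s)$.

*Absence of zeros.* Appending random single-qubit Clifford gates does not change the ensemble. So $t(x;s)$ is the expectation of $3^{-|UPU^\dagger|}$, where $|\cdot|$ is the Pauli weight. Split this product over qubits at the midpoints of the windows. Each factor depends only on the gates inside two adjacent windows and on those across their common boundary.

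Take the gates inside a window as the state of a transfer matrix. Then $t(x;s)=\mathrm{tr}\prod_hT_h(s_h)$, where the matrix polynomials $T_h$ come from a finite list. For $s_h\in[0,1]$ their entries lie in $[c,1]$.

Fix such a real $s$. Conjugating by the diagonal matrices of Perron vectors of the cyclic products, and rescaling, makes each $T_h$ stochastic with entries at least $c$. These conjugations have bounded condition number. At each position, use a basis consisting of the stationary distribution and a fixed basis of vectors with sum zero. By Doeblin's bound, a product of between $k_0$ and $2k_0$ consecutive matrices is $1\oplus O(e^{-ck_0})$.

Fix a large $k_0$ and group the matrices into such products. For a sufficiently small constant $\delta$, the products satisfy Lemma 7 with $\kappa=\frac14$, $\lambda=1$ and $f=0$, even after each $s_h$ is moved by a complex number of modulus at most $\delta$. Hence $t(x;s)\ne0$ whenever all $s_h$ lie within $\delta$ of $[0,1]$.

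By Ref. [16, Lemma 2.2.3], there is a polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$ that maps a disc of radius greater than $1$ into the $\delta/2$-neighbourhood of $[0,1]$. After a small perturbation it has rational coefficients. Put $s_h=\varphi(\zeta_h)$. Lemma 8 gives relative error $\epsilon$ with $m'=O(L)$.

*Locality.* Let the indices in a window form one group, labelled by the restriction of $x$ to that window. Let $\alpha_\mu$ be the total weight of the paths of a single domain wall starting at $y_\mu$. Walls at cyclic distance at least $d$ cannot meet, so $w(y_\mu,y_\nu)=\alpha_\mu\alpha_\nu$ for them. At $s=0$ the state is a product of independent pure states on the windows, and this identity holds for any indices in different windows.

Take the symbols $\phi^\pm_j$ as ports of the second kind. Put $r_\nu(p)=\delta_{\nu p}$, and put $\ell_\mu(p)=w(y_\mu,y_p)-\alpha_\mu\alpha_p$ for $p$ outside the window of $\mu$, and zero inside it. Each diagonal block is invertible at $s=0$, because its Pfaffian is proportional to a positive eigenvalue. Lemma 9 gives bond dimension and cost per brick $\mathrm{poly}(L)\le\chi_*^{O(1)}$. This completes the proof of Theorem 3. ∎

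## Appendix D: Proof of Theorem 4

Across a division of the ring into two arcs, an MPS of bond dimension $\chi$ has rank at most $\chi^2$. We exhibit two submatrices of $1/t$ that stay invertible under entrywise relative error $\epsilon$.

Assume that $d$ is large and $N\ge3d$. For $r\le d$, the value $W(r)$ does not depend on $N$, so $W(r)=4^{-r}+\eta_0\bar R(r)$. The increments of $\bar R_0$ are nonnegative and sum to $2$. The local central limit theorem therefore gives $\bar R(r)\sim2r/\sqrt{\pi d}$ for fixed $r$.

*Dependence on the depth.* Let $x$ consist of two bricks at distance $g\in[d/4,d/2]$. By Lemma 1 and Hoeffding's inequality,

$$\big(\tfrac{15}4\big)^2t(x)=\big(W(1)-\tfrac14\big)^2-W(g)^2+W(g-1)W(g+1)=(1+o(1))\,\eta_0\big(\eta_0\bar R(1)^2+\tfrac944^{-g}\big).$$

Define $g_0$ by $\frac944^{-g_0}=\eta_0\bar R(1)^2$. Then $g_0/d\to\log_4(25/16)\approx0.322$. Up to a factor independent of $g$,

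$$1/t(x)=(1+o(1))\,2^g\,\mathrm{sech}\big((g-g_0)\ln2\big).$$

Let $g_1$ be the integer nearest to $g_0$. Place the two bricks at $-4i$ and $g_1-4j$, for $0\le i,j\le d/100$. Row and column scalings remove the factor $2^g$. The remaining matrix has diagonal entries at least $0.94$ and off-diagonal row sums at most $0.29$. It stays strictly diagonally dominant under relative error $\frac12$. Hence $\chi^2\ge d/100$.

*Dependence on the accuracy.* Form words of clusters, each cluster being one brick or two adjacent bricks. Leave $d-2$ empty bricks between consecutive clusters and at least $d$ outside the word.

Apply (P3) to $K$ with monomer weight $\sqrt{\eta_0}$. By (1), the only chord between consecutive clusters joins their nearest indices, and there are none between other clusters. The recursion in Appendix A gives its weight as

$$W(d-2)-\eta_0=\tfrac9{25}\big(\tfrac4{25}\big)^{d-2}=\delta\eta_0,\qquad\delta=9\cdot4^{-d}.$$

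The signed sums for a single cluster with zero, one or two end indices removed are

$$\big(\eta_0\bar R(1),\ \sqrt{\eta_0},\ 1\big)\qquad\text{and}\qquad\big(\eta_0(\bar R(2)-\tfrac12\bar R(1)),\ \tfrac34\sqrt{\eta_0},\ 1\big)$$

for the two types. For a word $u$, let $Z_u$ be its Pfaffian, let $Z'_u$ be the sum with its last index removed, and put $y_u=\sqrt{\eta_0}Z'_u/Z_u$. The empty word has $y=0$. Appending a cluster applies one of the maps

$$f_1(y)=\frac{1+\delta y}{\bar R(1)+\delta y},\qquad f_2(y)=\frac{\frac34+\delta y}{\bar R(2)-\frac12\bar R(1)+\frac34\delta y}.$$

On $[0,d]$ they satisfy $f_1\sim\frac12\sqrt{\pi d}$, $f_2\sim\frac14\sqrt{\pi d}$ and $|f_i'|\ge4^{-d}$. Their images lie in $[1,d]$ and are at distance at least $1$.

Consider the $2^k$ words of length $k$. Exactly $2^{k-l}$ of them first differ from a given $u$ at the $l$th cluster from the end. For these, $|y_u-y_{u'}|\ge4^{-d(l-1)}$. Therefore

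$$\prod_{u'\ne u}|y_u-y_{u'}|\ge4^{-d2^k}. \tag{D1}$$

Place $u$ to the left of a cut and the mirror image of $u'$ to its right, separated by $d-2$ empty bricks. This fits on the ring if $k\le cn/d$. The Pfaffian is $Z_uZ_{u'}(1+\delta y_uy_{u'})$. Up to row and column factors, $1/t$ is thus the Cauchy matrix $1/(X_u+y_{u'})$ with $X_u=1/(\delta y_u)$.

The numbers $X_u$ also satisfy (D1), and $1\le X_u+y_{u'}\le4^d$. The explicit inverse of a Cauchy matrix has entries of modulus

$$\frac{\prod_s(X_u+y_s)(X_s+y_{u'})}{(X_u+y_{u'})\prod_{s\ne u}|X_u-X_s|\prod_{s\ne u'}|y_{u'}-y_s|}\le4^{4d2^k}.$$

The perturbed matrix is therefore invertible if $\epsilon\,4^k4^{4d2^k}<1$. This holds when $2^k\le c\ln(1/\epsilon)/d$. Taking the largest admissible $k$ gives $\chi^2\ge2^k$ and completes the proof. ∎

## Appendix E: Proof of Theorem 6

Consider a block of $b$ qubits forming a connected graph of bounded degree. A *round* applies a random gate to every edge of this graph and has constant depth. In each round, rule (A1) acts at least once on any nonempty proper subset, and each action multiplies the total weight by $\frac45$. The Haar purities are stationary under this rule and agree with the initial purities on the empty and full sets. After $T$ rounds, all purities are therefore within $(4/5)^T$ of their Haar values. By (A2), every nonidentity Pauli operator on the block has

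$$\big|t_P-(2^b+1)^{-1}\big|\le(4/5)^T. \tag{E1}$$

Given a graph $H$, assign a block of $b_v$ qubits to each vertex $v$. In the first layer, apply one gate for each edge of $H$, between the two corresponding blocks and on distinct qubits. Let $P$ act as $Z$ on these qubits. Then apply $T$ rounds within each block.

An edge gate outputs the identity on a given side with probability $\frac15$, and never on both sides. Up to the error in (E1), block $v$ contributes

$$\frac{1+2^{b_v}\,\mathbf 1[\text{block $v$ receives the identity}]}{2^{b_v}+1}.$$

Expand the product over $v$ and take expectations. Within a factor $(1\pm(2^{\max b_v}+1)(4/5)^T)^{|V(H)|}$, we obtain

$$t_P\prod_v(2^{b_v}+1)\ \approx\sum_{I\text{ independent in }H}\ \prod_{v\in I}2^{b_v}5^{-\deg v}. \tag{E2}$$

This is a hard-core partition function with activities $2^{b_v}5^{-\deg v}$. We can also give a vertex activity zero, by letting $P$ act on one more qubit of its block.

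*Part 1.* There is a constant $c_0>0$ such that approximating the independence number of a graph of maximum degree three within additive error $c_0|V|$ is NP-hard [20]. Take all blocks to be paths of $b$ qubits, and choose $T=O(b)$ with $(2^b+1)(4/5)^T\le\frac12$. The binary logarithm of the left side of (E2) is $b$ times the independence number, up to $O(|V|)$ with a constant independent of $b$. For a large constant $b$, a factor-$2^{|V|}$ approximation of $t_P$ therefore solves the hard problem. The depth is constant and $n=b|V|$.

*Part 2.* Let $Z_G(\lambda)$ be the hard-core partition function of a planar graph $G$ of maximum degree four. For fixed rational $\lambda\ge312$, it has no fully polynomial randomized approximation scheme unless $\mathrm{NP}=\mathrm{RP}$ [21, Corollary 2]. Taking disjoint copies of $G$ shows that this also excludes constant-factor approximation.

Build $H$ from $G$ as follows. Replace each edge by a path with an even number $2k\ge4$ of new vertices, where $k$ may depend on the edge. Use blocks of size $\beta$ at its two ends and of size $2\beta$ inside. Their activities are $\Lambda=2^\beta/25$ and $\Lambda'=4^\beta/25$. Give each original vertex a block of size $18+\deg_Gv$, and raise its degree to four by adding pendant two-qubit blocks of activity zero.

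On each path, the two alternating independent sets have weight $\Lambda\Lambda'^{k-1}$. The other $k-1$ independent sets of size $k$ have relative weight $2^{-\beta}$. For $j\geq 1$, those of size $k-j$ number $\binom{k+j+1}{2j+1}\le(2k+1)^{3j}$ and have relative weight at most $\Lambda^{-j}$. After normalization, the path thus contributes $2$, $1$ or $0$ when zero, one or two of its original endpoints are occupied. The additive error is at most $\delta=O(k_{\max}^32^{-\beta})$.

A vertex set spanning $f$ edges of $G$ becomes independent after at most $f$ deletions. It can be recovered from the resulting set and those $f$ edges. So all errors together cost a factor $(1+O(\delta))^{|E(G)|}$. Up to this error and a known factor, (E2) equals $Z_G(\lambda)$ with $\lambda=2^{18}/5^4>312$.

It remains to place the blocks on the lattice. Draw $G$ with noncrossing grid paths on a grid of polynomial size [22], and magnify the drawing so that every edge has at least five interior grid points. Replace each grid point by a cell of $s\times s$ qubits, with $s$ odd, and let the paths follow the central rows and columns.

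An original vertex takes the centre of its cell and the four neighbouring qubits, padded within one quadrant. Pendant blocks lie on unused arms. Divide the rest of each path into one segment per interior cell, joining the leftover arms to the end segments and merging two segments if the parity requires it. Each segment has at most $3s$ qubits. With $\beta=3s$ and $s$ large, it can be padded within its cells to a connected block of size $\beta$ or $2\beta$.

Choosing $s$ and then $T$ as large multiples of $\log|V(G)|$ makes all errors negligible. The circuit has polynomially many qubits and depth $O(\log n)$. ∎
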